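\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Collapse of ELU networks under sampled gradients]{When do sampled gradients drive a shallow ELU network to zero?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When the second derivative of the activation jumps, the gradient of a sampled least-squares residual omits a term due to moving interfaces. We show that this omission can make training fail completely and permanently. The trial functions are ELU networks with one hidden layer of width $m$, output normalization $1/m$, and an affine boundary correction. All weights are trained. For the one-dimensional Poisson problem with forcing above an explicit threshold, gradient descent with small steps converges to the zero function along every sequence of samples that gives each subinterval infinite total weight. For bounded initial weights, the threshold is independent of $m$. With other thresholds, also independent of $m$, the same collapse occurs for Adam with nonincreasing steps, and with high probability for small-step stochastic gradient descent in every dimension, for uniformly elliptic equations without lower-order terms and with a boundary penalty. In contrast, for constant positive forcing in one dimension, the exact gradient flow of a single neuron converges to the solution whenever it starts below the loss of the zero function.
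\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Physics-informed neural networks (PINNs) are trained by evaluating the residual of a differential equation at sample points and differentiating the resulting sum of squares~\cite{raissi}. For a second-order equation, this makes sense even when the second derivative of the activation has a jump, as it does for the exponential linear unit (ELU)~\cite{clevert}. The residual then jumps across interfaces whose positions depend on the parameters. Esteve-Yag\"ue, Tsai and Osher~\cite[Proposition~7]{eto} showed that the gradient of the continuous loss splits as
\[
\nabla_\theta J=G+K,
\]
where $G$ is the mean of the sampled gradient and $K$ comes from the motion of the interfaces. Training sees only $G$. They gave a squared-ReLU network with one free parameter for which $G=0$ and $K\ne0$. They also observed loss plateaus for an ELU network, which became lower when $K$ was supplied to the optimizer.

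These findings leave room for a positive theorem. Once all weights are trained, $G$ need not vanish, and its components along the output weights are exact. One might hope that enough width and enough time would make $K$ harmless, or would at least guarantee some fixed reduction of the loss. We show that no such guarantee holds in general. Three questions guide the paper.

\medskip\par\noindent\rule{\textwidth}{0.4pt}
\noindent\textbf{Q1:} \emph{How high can the plateau be when all weights are trained, and the width and the training time are unrestricted?}

\noindent\textbf{Q2:} \emph{Can a better sampling rule, or the use of Adam, remove it?}

\noindent\textbf{Q3:} \emph{Is the omitted interface term responsible?}
\par\noindent\rule{\textwidth}{0.4pt}\par\medskip

\subsection*{A motivating example}
The Poisson experiments in~\cite{eto} concern $-u''=1$ on $(-6,6)$. After the input is scaled to $(-1,1)$, the problem becomes
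\begin{equation}\label{eq:model}
-u''=36\quad\text{in }(-1,1),\qquad u(\pm1)=0,
\end{equation}
with solution $u^*=18(1-x^2)$. Let $\sigma$ be the ELU and take
\[
\Psi_\theta(x)=-\frac1m\sum_{j=1}^m c_j\sigma(w_jx+b_j).
\]
As in~\cite[Example~2]{eto}, impose the boundary conditions by subtracting the affine interpolant of $\Psi_\theta$ at the endpoints, and call the result $u_\theta$. Start from any parameters with
\begin{equation}\label{eq:model-init}
b_j=0,\qquad |w_j|\le1,\qquad |c_j|\le\tfrac12.
\end{equation}
Train all $3m$ parameters by stochastic gradient descent, with a sufficiently small constant step and any number of fresh uniform samples per iteration. Theorem~\ref{thm:gd} shows that, for every $m$, the parameters converge almost surely and
\[
u_{\theta^k}\longrightarrow0\qquad\text{in }H^2(-1,1).
\]
The relative error therefore tends to one. Yet a single neuron is enough to solve \eqref{eq:model}. If $m=1$, $c_1>0$ and $w_1\ne0$ in \eqref{eq:model-init}, the exact gradient flow converges to $u^*$ by Theorem~\ref{thm:exact}.

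The source of the failure is visible in one neuron with $c,w>0$. It contributes
\[
\Phi(x)=c\,w^2e^{wx+b}\,\mathbf 1_{\{wx+b\le0\}}
\]
to $-u_\theta''$. At a sample point, $\partial_b\Phi=\Phi\ge0$. When $-u_\theta''$ is too small, every sample that sees the neuron therefore asks for a larger bias. But if the interface lies inside $(-1,1)$, then $\int_{-1}^1\Phi\,dx=cw(1-e^{b-w})$, which \emph{decreases} with $b$. What has to be proved is that the growth of $c$ and $w$ cannot compensate, for any neuron and at any later time.

\subsection*{Relation to existing work and contributions}

The closest work is~\cite[Section~6]{eto}, described above. Boundary terms in gradients of discontinuous integrands are also known in Monte Carlo estimation~\cite{lee}. Rowan~\cite{rowan} traced the poor performance of ReLU in the Deep Ritz method to the delta functions that automatic differentiation drops. He observed numerically that Adam can then move away from an accurate solution. For surrogate gradients, Eilers, Memmesheimer and Goedeke~\cite{eilers} derived an asymmetric tangent kernel, and the preprint~\cite{threshold} uses a kernel that accounts for threshold crossings to exhibit a failure of low-bit training. Our arguments use no kernel limit. They apply at each finite width and for all time.

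In the positive direction, wide two-layer PINNs with normalization $m^{-1/2}$ and smoother activations reach zero loss on a fixed collocation set~\cite{gao,jinwu}. The normalization $1/m$ is that of mean-field theory. There, under structural assumptions, a limit of the exact gradient flow at infinite width is a global minimizer~\cite{chizat}.

Other rigorous failures of training are known. ReLU networks can be inactive at initialization~\cite{lu}, and in regression their kinks can remain near the origin~\cite{holzmueller}. Neither effect involves a biased gradient. Here, active neurons are driven into their affine range, and the loss can end above its initial value. The use of conserved quantities to confine a trajectory is standard for homogeneous networks~\cite{du,marcotte}. The quantity used below is conserved only because $K$ is omitted.

To our knowledge, the limit of sampled-gradient training has not previously been determined for a network with moving residual jumps and all weights trained. All our results concern one hidden layer, the normalization $1/m$, and an affine boundary correction.
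\begin{itemize}
\item For the one-dimensional Poisson problem, we give an explicit threshold on the forcing above which small-step gradient descent on an ELU network keeps $u_\theta''$ bounded, however large the forcing is. The resulting lower bound on the loss holds for every choice of samples, including adaptive ones. If the samples keep visiting the whole interval, in the sense of \eqref{eq:exhaustive}, the trial functions converge to zero (Theorem~\ref{thm:gd}).

\item For bounded initial weights and sufficiently large positive forcing, the collapse extends in two directions. It holds with high probability for small-step stochastic gradient descent in every dimension, for uniformly elliptic equations $F(x,-D^2u)=f$ with a boundary penalty (Theorem~\ref{thm:penalty}). In one dimension, it also holds for Adam with nonincreasing steps (Theorem~\ref{thm:adam}).

\item For constant positive forcing in one dimension, the exact gradient flow of one ELU neuron converges to the solution if it starts below the loss of the zero function (Theorem~\ref{thm:exact}).

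\item For the squared ReLU with bounded initial weights, continuous-time training in one dimension has a width-independent plateau for highly oscillatory forcing of unit size (Proposition~\ref{prop:requ}).
\end{itemize}

\section{Sampled gradients of a shallow ELU network}\label{sec:setting}

We first fix the trial functions and the sampling rules. We then study how one neuron moves while the residual is negative. The estimates are local to that neuron, which is why they do not depend on the width.

\subsection{Trial functions and sampling}

Let $\Omega\subset\R^d$ be a connected, bounded Lipschitz domain on which $|x|\le R$. For $d=1$, we take $\Omega=(-R,R)$. Let $\mu$ and $\nu$ be the uniform probability measures on $\Omega$ and $\partial\Omega$. We consider
\[
-\Delta u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $f\in C(\overline\Omega)$ has minimum $f_{\min}$ and maximum $f_{\max}$.

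The ELU and its second derivative are
\[
\sigma(z)=\begin{cases}e^z-1,&z\le0,\\ z,&z>0,\end{cases}
\qquad
\phi(z)=e^z\,\mathbf 1_{\{z\le0\}}.
\]
A neuron has parameters $p=(c,w,b)\in\R\times\R^d\times\R$ and preactivation $z=w\cdot x+b$. For $\theta=(p_1,\dots,p_m)$, set
\begin{equation}\label{eq:trial}
\Psi_\theta=-\frac1m\sum_{j=1}^m c_j\sigma(z_j),
\qquad
u_\theta=\Psi_\theta-\Pi\Psi_\theta,
\end{equation}
where $\Pi v$ is the affine function closest to $v$ in $L^2(\nu)$. The minus sign is only a convention for $c_j$. The residual and the loss are
\begin{gather*}
r_\theta=U_\theta-f,\qquad
U_\theta:=-\Delta u_\theta=\frac1m\sum_{j=1}^m c_j|w_j|^2\phi(z_j),\\
J(\theta)=\frac12\int r_\theta^2\,d\mu+\frac\beta2\int u_\theta^2\,d\nu,
\end{gather*}
with $\beta>0$. For $d=1$, the map $\Pi$ interpolates at the endpoints, so the boundary term vanishes identically. We write $J_0=\frac12\int f^2\,d\mu$ for the loss of the zero function.

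Automatic differentiation differentiates the branch of $\sigma$ in use, and hence applies the rule $\phi'=\phi$. For a symmetric matrix $A$, this rule assigns to $c\,(w\cdot Aw)\phi(z)$ the parameter gradient
\begin{equation}\label{eq:V}
V_A(p;x)=\phi(z)\bigl(q,\ c(2Aw+qx),\ cq\bigr),
\qquad q:=w\cdot Aw.
\end{equation}
The Poisson equation needs only $A=\Id$. At iteration $k$, the samples define a probability measure $\mu_k$ on $\overline\Omega$. The $j$th block of the sampled gradient of the interior loss is $-g_j^k/m$, where
\begin{equation}\label{eq:g}
g_j^k=\int(-r_{\theta^k})(x)\,V_{\Id}(p_j^k;x)\,d\mu_k(x).
\end{equation}
This includes minibatches and quadrature rules with positive weights. The choice $\mu_k=\mu$ gives the mean sampled gradient $G$. Unless stated otherwise, $\mu_k$ may depend on the iterates in any way.

Given step sizes $\eta_k>0$, we call the sampling \emph{exhaustive} if
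\begin{equation}\label{eq:exhaustive}
\sum_{k}\eta_k\,\mu_k(B)=\infty\qquad\text{for every open ball }B\subset\Omega.
\end{equation}
Suppose that the steps are deterministic and bounded, with $\sum_k\eta_k=\infty$. Then independent uniform batches of any size are almost surely exhaustive. Indeed, for each ball in a countable base, the terms in \eqref{eq:exhaustive} are independent, nonnegative and uniformly bounded, and their means have infinite sum.

We say that training \emph{collapses} if $\theta^k$ converges and $u_{\theta^k}\to0$ in $H^2(\Omega)$. In that case $J(\theta^k)\to J_0$.

\subsection{A conserved quantity and a monotone quantity}

With $c_-=\max\{-c,0\}$, define
\begin{gather*}
Q(p)=b-\tfrac12c^2,\qquad N(p)=\sqrt{1+|w|^2+(b-2)^2},\\
E(p)=N(p)+\tfrac12\sqrt{1+R^2}\,c_-^2,\qquad
L(p)=N(p)+\tfrac12\sqrt{1+R^2}\,c^2.
\end{gather*}

\begin{proposition}[Identities at a sample point]\label{prop:identities}
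For every $p$, every $x\in\overline\Omega$ and every positive semidefinite $A$,
\[
\nabla Q(p)\cdot V_A(p;x)=0,\qquad \nabla E(p)\cdot V_A(p;x)\le0.
\]
\end{proposition}

\begin{proof}
The first identity is immediate from \eqref{eq:V}. Next,
\[
\nabla N\cdot V_A=\frac{c\,\phi(z)}{N}\bigl(2q+q\,w\cdot x+(b-2)q\bigr)=\frac{c\,q\,z\,\phi(z)}{N}.
\]
Since $z\phi(z)\le0$, this proves the inequality when $c\ge0$. When $c<0$,
\[
\nabla E\cdot V_A=c_-\,q\,\phi(z)\Bigl(\frac{-z}{N}-\sqrt{1+R^2}\Bigr).
\]
This is nonpositive because $-z\le-w\cdot x-(b-2)\le\sqrt{1+R^2}\,N$.
\end{proof}

A negative residual thus moves each neuron in a direction that preserves $Q$ and does not increase $E$. The bound on $E$ controls $(w,b)$, and $Q$ then controls $c$. For discrete steps, the quadratic errors could accumulate over infinitely many iterations. The next result shows that they do not, because they are controlled by the total increase of $c$. It also allows a perturbation, which will account for the boundary penalty.

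\begin{proposition}[Confinement of one neuron]\label{prop:confinement}
For every $\bar L\ge1$ there is $\delta=\delta(\bar L,R)\in(0,1)$ with the following property. Let $L:=L(p_0)\le\bar L$ and $n_*\le\infty$. Suppose that, for $k<n_*$,
\[
p_{k+1}=p_k+s_k+e_k,\qquad s_k=\int V_{A_k(x)}(p_k;x)\,d\omega_k(x),
\]
where $\omega_k$ is a nonnegative measure on $\overline\Omega$ of mass at most $\delta$, the matrices satisfy $\lambda\Id\le A_k(x)\le\Id$ for some $\lambda>0$, and $\sum_{k<n_*}|e_k|\le\delta$. Let $h_k\ge0$ be the first component of $s_k$. Then, for all finite $k\le n_*$,
\begin{equation}\label{eq:confined}
N(p_k)\le1.1\,L,\qquad c_k^2\le4.4\,L,
\end{equation}
and consequently $|c_k||w_k|^2\le2.54\,L^{5/2}$. Moreover, $\sum_{k<n_*}h_k\le4\sqrt L$. If $n_*=\infty$, then $p_k$ converges.
\end{proposition}

\begin{proof}
Constants $C$ depend only on $\bar L$ and $R$. We use repeatedly that $L\ge1$ and $c_0^2+2N(p_0)\le2L$. In particular, \eqref{eq:confined} holds for $k=0$. Suppose that it holds for all $k<n$, where $n\le n_*$ is finite.

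For these $k$, we have $|A_kw_k|^2\le q\le C$, so $|V_{A_k}|^2\le Cq\phi(z)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:quadratic}
|s_k|^2\le C\delta h_k,\qquad h_k\le C\delta.
\end{equation}
Hence $|p_n|\le C$. Summing the updates of $c$, we obtain
\begin{equation}\label{eq:sum-h}
\sum_{k<n}h_k\le c_n-c_0+\delta\le C,
\end{equation}
and therefore $\sum_{k<n}|p_{k+1}-p_k|^2\le C\delta$.

The gradients of $Q$ and $E$ are Lipschitz on bounded sets. Taylor's formula and Proposition~\ref{prop:identities} now yield
\[
|Q(p_n)-Q(p_0)|\le C\delta,\qquad E(p_n)\le E(p_0)+C\delta.
\]
It follows that $N(p_n)\le L+C\delta$ and
\[
c_n^2\le c_0^2+2(b_n-b_0)+C\delta\le c_0^2+2N(p_0)+2N(p_n)+C\delta\le4L+C\delta.
\]
For small $\delta$, this proves \eqref{eq:confined} at $k=n$ and completes the induction. By \eqref{eq:sum-h}, we also have $\sum_k h_k\le\sqrt{4.4L}+\sqrt{2L}+\delta\le4\sqrt L$ once $\delta\le0.4$.

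Let $n_*=\infty$. By \eqref{eq:V} and \eqref{eq:quadratic}, the increments of $c_k$, $b_k$ and $|w_k|^2$ are at most $C(h_k+|e_k|)$ in absolute value. These three sequences therefore converge. If $|w_k|\to0$, we are done. Otherwise, $q\ge\lambda|w_k|^2$ is eventually bounded below. Then $|s_k|$ is at most a fixed multiple of $h_k$, and $w_k$ converges as well.
\end{proof}

The finiteness of $\sum_kh_k$ identifies the limit.

\begin{proposition}[Criterion for collapse]\label{prop:collapse}
Suppose that $\theta^k$ converges, that the sampling is exhaustive, and that
\begin{equation}\label{eq:activity}
\sum_k\eta_k\int|w_j^k|^2\phi(z_j^k)\,d\mu_k<\infty\qquad\text{for }j=1,\dots,m.
\end{equation}
Then training collapses.
\end{proposition}

\begin{proof}
Suppose that a limiting neuron has $w\ne0$ and $z<0$ at some point of $\Omega$. On a small ball around that point, $|w_j^k|^2\phi(z_j^k)$ is bounded below by a positive constant for all large $k$. Then \eqref{eq:exhaustive} contradicts \eqref{eq:activity}. Thus every limiting neuron has $w=0$, or has $z\ge0$ throughout $\Omega$. In both cases it is affine on $\overline\Omega$, so the limiting trial function is zero.

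It remains to note that $\theta\mapsto u_\theta$ is continuous into $H^2(\Omega)$. For the Hessian $c\,\phi(z)\,w\otimes w$ of a neuron, continuity follows from dominated convergence when $w\ne0$, and from the factor $w\otimes w$ when $w=0$.
\end{proof}

\section{Gradient descent: collapse at every width}\label{sec:gd}

While the residual is negative, Proposition~\ref{prop:confinement} bounds $U_\theta$. If the forcing exceeds that bound, the residual remains negative. We use this argument first with exact boundary conditions and then with a penalty.

\subsection{The one-dimensional Poisson problem}

Gradient descent with learning rate $m\eta_k$, the usual time scale for the normalization $1/m$, reads
\begin{equation}\label{eq:gd}
p_j^{k+1}=p_j^k+\eta_k\,g_j^k,\qquad j=1,\dots,m.
\end{equation}

\begin{theorem}[Lower bound and collapse]\label{thm:gd}
Let $d=1$ and $m\ge1$, and let $L(p_j^0)\le\bar L$ for all $j$. With $\delta$ as in Proposition~\ref{prop:confinement}, assume that
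\[
f_{\min}\ge\Gamma:=\frac3m\sum_{j=1}^mL(p_j^0)^{5/2},
\qquad
2\eta_kf_{\max}\le\delta(\bar L,R)\quad\text{for all }k.
\]
Then the iteration \eqref{eq:gd} has the following properties, for every sequence of sampling measures.
\begin{enumerate}
\item (Lower bound) For all $k$,
\[
\sup_{\overline\Omega}|U_{\theta^k}|\le\frac67\,\Gamma,
\qquad
J(\theta^k)\ge\Bigl(1-\frac{6\Gamma}{7f_{\min}}\Bigr)^2J_0.
\]
\item (Collapse) If the sampling is exhaustive, then $\theta^k$ converges, $u_{\theta^k}\to0$ in $H^2(\Omega)$, and $J(\theta^k)\to J_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $|U_{\theta^k}|\le\frac67\Gamma$ for all $k<n$. For these $k$ we have $f/7\le-r_{\theta^k}\le2f$. Hence
\[
\omega_k:=\eta_k\,(-r_{\theta^k})\,\mu_k
\]
is a nonnegative measure of mass at most $\delta$. Apply Proposition~\ref{prop:confinement} to each neuron, with $A_k=1$, $e_k=0$ and $n_*=n$. Since $0\le\phi\le1$,
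\[
|U_{\theta^n}|\le\frac{2.54}m\sum_jL(p_j^0)^{5/2}\le\frac67\,\Gamma.
\]
The first bound follows by induction. It gives $-r_{\theta^k}\ge\bigl(1-6\Gamma/(7f_{\min})\bigr)f$, which proves the second.

(ii) Proposition~\ref{prop:confinement} now applies with $n_*=\infty$. Each neuron converges and has $\sum_kh_k<\infty$. Since $-r_{\theta^k}\ge f_{\min}/7$, this implies \eqref{eq:activity}, and Proposition~\ref{prop:collapse} applies.
\end{proof}

For \eqref{eq:model}--\eqref{eq:model-init}, we have $L\le\sqrt6+\sqrt2/8<2.63$, so $\Gamma<34<f_{\min}$. This proves the claim about stochastic gradient descent in the introduction. For independent neurons with a common Gaussian law, $\Gamma$ has a finite almost sure limit as $m\to\infty$. An initialization with full support therefore does not prevent collapse, although the admissible step then depends on the largest initial weight.

Some condition on the size of $f$ is necessary, since training does not move when $f=U_{\theta^0}$. If $1/m$ in \eqref{eq:trial} is replaced by a factor $s>0$, division of the residual by $sm$ reduces the problem to the present one, with rescaled steps. The threshold becomes $sm\Gamma$. It thus grows like $\sqrt m$ for the normalization used in~\cite{gao,jinwu}.

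\subsection{Elliptic equations with a boundary penalty}

For $d\ge2$, the boundary term of $J$ contributes a gradient that does not satisfy Proposition~\ref{prop:identities}. It acts for infinitely many iterations, so smallness at each step is not enough. We show that its total effect is small.

The argument covers fully nonlinear equations. Let $F(x,M)$ be defined for $x\in\overline\Omega$ and symmetric matrices $M$. Assume that $F$ and its derivative $F_M$ are continuous and that, for some $\lambda>0$,
\begin{equation}\label{eq:elliptic}
F(x,0)=0,\qquad\lambda\Id\le F_M(x,M)\le\Id.
\end{equation}
In this subsection, the residual in $J$ is
\[
r_\theta=F(x,M_\theta)-f,\qquad
M_\theta:=-D^2u_\theta=\frac1m\sum_jc_j\phi(z_j)\,w_j\otimes w_j.
\]
The Poisson equation corresponds to $F=\operatorname{tr}M$. Let $\mu_k$ and $\nu_k$ be the empirical measures of fresh independent samples from $\mu$ and $\nu$, with any fixed batch sizes. With $A_k=F_M(x,M_{\theta^k})$, stochastic gradient descent is
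\begin{equation}\label{eq:sgd-penalty}
\begin{aligned}
p_j^{k+1}&=p_j^k+\eta\int(-r_{\theta^k})\,V_{A_k}(p_j^k;x)\,d\mu_k+e_j^k,\\
e_j^k&=-\eta\beta m\int u_{\theta^k}\nabla_{p_j}u_{\theta^k}\,d\nu_k.
\end{aligned}
\end{equation}

\begin{theorem}[Collapse in every dimension]\label{thm:penalty}
Assume \eqref{eq:elliptic}, and let $L(p_j^0)\le\bar L$ for all $j$. There are $\Lambda,\kappa>0$, depending only on $\Omega$, $R$, $\bar L$, $\lambda$ and $\beta$, with the following property. If $f_{\min}\ge\Lambda$ and $0<\eta\le\kappa/f_{\max}$, then for every $m$ the iteration \eqref{eq:sgd-penalty} collapses with probability at least $1-e^{-\kappa/\eta}$.
\end{theorem}

\begin{proof}
Let $T\le\infty$ be the first iteration at which some neuron violates \eqref{eq:confined}. Take $\Lambda\ge6\bar L^{5/2}$ and $\kappa\le\delta/2$. For $k<T$, condition \eqref{eq:elliptic} gives
\[
|F(x,M_{\theta^k})|\le\frac1m\sum_j|c_j^k||w_j^k|^2\le\frac{\Lambda}2,
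\qquad\text{so}\qquad
\frac f2\le-r_{\theta^k}\le2f.
\]
The interior step thus has the form required in Proposition~\ref{prop:confinement}. For $k<T$, set
\[
X_k=\eta\int|u_{\theta^k}|\,d\nu_k,\qquad
Y_k=\frac\eta m\sum_j\int|w_j^k|^2\phi(z_j^k)\,d\mu_k,
\]
and set $X_k=Y_k=0$ for $k\ge T$. The functions $u_{\theta^k}$ and $m\nabla_{p_j}u_{\theta^k}$ are bounded on $\partial\Omega$ for $k<T$, uniformly in $m$. If $h_j^k$ denotes the first component of the interior step, then
\begin{equation}\label{eq:XY}
|e_j^k|\le C_1X_k,\qquad
\frac1m\sum_jh_j^k\ge\frac{\lambda\Lambda}2\,Y_k
\qquad(k<T).
\end{equation}
Here and below, the constants $C_i$ do not depend on $m$, $f$, $\Lambda$ or $\eta$.

The map $\Pi$ is bounded on $L^1(\nu)$ and fixes affine functions. The trace and Poincar\'e inequalities therefore give
\[
\|v-\Pi v\|_{L^1(\nu)}\le C\|D^2v\|_{L^1(\mu)}\qquad\text{for }v\in W^{2,1}(\Omega).
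\]
Apply this to $\Psi_{\theta^k}$. Writing $\mathbb E_k$ for the expectation given the batches before iteration $k$, we obtain
\[
\mathbb E_kX_k\le C_2\,\mathbb E_kY_k.
\]
Choose $C_3$ so that $X_k$ and $4C_2Y_k$ are at most $C_3\eta$. For $x,y\in[0,1]$, we have $e^{x-y}\le(1+2x)(1-y/2)\le1+2x-y/2$. Consequently,
\[
\exp\Bigl(\frac1{C_3\eta}\sum_{k<n}(X_k-4C_2Y_k)\Bigr)
\]
is a nonnegative supermartingale starting at one. Put $\delta_1=\delta/(3C_1)$. By the maximal inequality, with probability at least $1-e^{-\delta_1/(C_3\eta)}$,
\begin{equation}\label{eq:good-event}
\sum_{k<n}X_k\le\delta_1+4C_2\sum_{k<n}Y_k\qquad\text{for all }n.
\end{equation}

On this event, we prove by induction that $n\le T$ and $\sum_{k<n}X_k\le3\delta_1$. Both assertions are trivial for $n=0$. If they hold for $n$, then $\sum_{k<n}|e_j^k|\le\delta$ for every $j$. Proposition~\ref{prop:confinement} gives $n<T$ and $\sum_{k<n}h_j^k\le4\sqrt{\bar L}$. By \eqref{eq:XY} and \eqref{eq:good-event},
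\[
\sum_{k\le n}X_k\le\delta_1+\frac{32C_2\sqrt{\bar L}}{\lambda\Lambda}+C_3\eta.
\]
This is at most $3\delta_1$ if $\Lambda$ is large and $\kappa\le\delta_1/C_3$, since $\eta\le\kappa$. The induction is complete.

Thus $T=\infty$, and Proposition~\ref{prop:confinement} applies with $n_*=\infty$. The parameters converge, and $\sum_kY_k<\infty$, which is \eqref{eq:activity}. The sampling is almost surely exhaustive, so Proposition~\ref{prop:collapse} finishes the proof.
\end{proof}

\section{Collapse under Adam}\label{sec:adam}

The experiments in~\cite{eto} use Adam~\cite{kingma}. Its coordinatewise rescaling destroys both relations in Proposition~\ref{prop:identities}. In one dimension, however, the signs of the three components of \eqref{eq:g} suffice. First $c$ becomes positive, and then $b$ increases. Once $b\ge2$, the gradient can no longer increase $|w|$, and the interface is forced out of the domain.

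\subsection{The displacement of one coordinate}

Assume that
\begin{equation}\label{eq:adam-parameters}
0\le\beta_1<\sqrt{\beta_2}<1,\qquad\varepsilon>0,\qquad1\ge\eta_0\ge\eta_1\ge\cdots>0.
\end{equation}
The usual choice $(\beta_1,\beta_2)=(0.9,0.999)$ is allowed. If $g_k$ denotes minus the gradient supplied for a scalar coordinate $y$, Adam sets
\begin{gather*}
y_{k+1}=y_k+\eta_k\frac{\bar g_k}{\sqrt{v_k}+\varepsilon},\\
\bar g_k=\frac{1-\beta_1}{1-\beta_1^{k+1}}\sum_{l\le k}\beta_1^{k-l}g_l,
\qquad
v_k=\frac{1-\beta_2}{1-\beta_2^{k+1}}\sum_{l\le k}\beta_2^{k-l}g_l^2.
\end{gather*}
As is customary for momentum methods, we assign to each gradient its total future effect. Write
\[
\psi(g)=\min\{1,|g|/\varepsilon\},\qquad\gamma=\beta_1/\sqrt{\beta_2}<1.
\]

\begin{proposition}[Two-sided displacement bounds]\label{prop:adam}
Assume \eqref{eq:adam-parameters}. For every real sequence $(g_k)$, there are numbers $\alpha_k$, each with the sign of $g_k$, such that the following hold with $C=C(\beta_1,\beta_2)$.
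\begin{enumerate}
\item We have $|\alpha_k|\le C\eta_k\psi(g_k)$ and
\[
\Bigl|y_n-y_0-\sum_{k<n}\alpha_k\Bigr|\le C\sum_{k<n}\gamma^{n-k}\eta_k\psi(g_k).
\]
In particular, this error and the steps $|y_{n+1}-y_n|$ are bounded in terms of $\beta_1$ and $\beta_2$.
\item If $|g_k|\le H$ for all $k<n$, then for every $n'\le n$,
\[
\sum_{n'\le k<n}\eta_k\psi(g_k)\le C\log(e+H/\varepsilon)\Bigl(1+\sum_{n'\le k<n}|\alpha_k|\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $y_{k+1}-y_k=\sum_{l\le k}\alpha_{k,l}$, where $\alpha_{k,l}$ comes from the $l$th term of $\bar g_k$. It has the sign of $g_l$. Since $v_k\ge(1-\beta_2)\beta_2^{k-l}g_l^2$ and $\eta_k\le\eta_l$,
\[
|\alpha_{k,l}|\le C\gamma^{k-l}\eta_l\psi(g_l).
\]
Set $\alpha_l=\sum_{k\ge l}\alpha_{k,l}$. The error in (i) is at most $\sum_{l<n\le k}|\alpha_{k,l}|$, and both bounds follow by summing geometric series.

(ii) Let $S_k=\max_{l\le k}\beta_2^{(k-l)/4}|g_l|$. Then $v_k\le CS_k^2$, so
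\begin{equation}\label{eq:alpha-lower}
|\alpha_k|\ge|\alpha_{k,k}|\ge\frac{\eta_k|g_k|}{C(S_k+\varepsilon)}.
\end{equation}
If $S_k\le\varepsilon$, this gives $\eta_k\psi(g_k)\le C|\alpha_k|$.

If $S_k>\varepsilon$, assign to $k$ an index $l\le k$ attaining the maximum. Since $S_k\ge\beta_2^{(k-l)/4}S_l$, we have $S_l=|g_l|>\varepsilon$. By \eqref{eq:alpha-lower},
\[
\eta_k\psi(g_k)\le\eta_l\le C|\alpha_l|.
\]
Also $\beta_2^{(k-l)/4}H>\varepsilon$, so $k-l\le C\log(e+H/\varepsilon)$. Each $l$ is therefore assigned to at most $C\log(e+H/\varepsilon)$ indices. The same bound applies to the number of indices $k\ge n'$ whose assigned index is below $n'$, and each of those contributes at most one. Summing over $k$ proves (ii).
\end{proof}

\subsection{The training trajectory}

The logarithmic loss in Proposition~\ref{prop:adam}(ii) leads to a bound on $U_\theta$ that grows only like a power of $\log f_{\max}$. This is enough to keep the residual negative.

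\begin{theorem}[Collapse under Adam]\label{thm:adam}
Consider the Poisson problem with $d=1$, and let $|p_j^0|\le M$ for all $j$. Apply Adam, with parameters satisfying \eqref{eq:adam-parameters}, to the sampled gradient. There is $C_*=C_*(M,R,\beta_1,\beta_2)$ such that, if
\begin{equation}\label{eq:adam-threshold}
f_{\min}\ge2C_*\ell^{19},\qquad\ell:=\log\bigl(e+f_{\max}^2/\varepsilon\bigr),
\end{equation}
then the following hold for every $m$ and every sequence of sampling measures.
\begin{enumerate}
\item For all $k$, we have $|U_{\theta^k}|\le C_*\ell^{19}$ and $J(\theta^k)\ge(1-C_*\ell^{19}/f_{\min})^2J_0$.
\item If the sampling is exhaustive, training collapses.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:adam-threshold} holds for every sufficiently large multiple of a given positive $f\in C(\overline\Omega)$. We have not optimized the constant or the exponent, and we do not claim that it covers \eqref{eq:model}.

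\begin{proof}
Multiplying the gradients and $\varepsilon$ by $m$ leaves Adam unchanged. We may therefore use the inputs \eqref{eq:g}, with $m\varepsilon$ in place of $\varepsilon$ in $\psi$. For $H=f_{\max}^2$, the logarithm in Proposition~\ref{prop:adam}(ii) is then at most $\ell$. Constants $C$ depend only on $M$, $R$, $\beta_1$ and $\beta_2$.

(i) Suppose that, for all $k<n$ and all $j$,
\begin{equation}\label{eq:adam-induction}
f/2\le-r_{\theta^k}\le2f\quad\text{on }\overline\Omega,\qquad|g_j^k|\le H.
\end{equation}
Fix a neuron, and denote its three inputs by $g_k^c$, $g_k^w$ and $g_k^b$. For $k<n$, put $h_k=g_k^c\ge0$. If $h_k=0$, all three inputs vanish. Otherwise, \eqref{eq:V} gives
\begin{equation}\label{eq:signs}
g_k^b=c_kh_k,\qquad g_k^w=c_kh_k\Bigl(\frac2{w_k}+\bar x_k\Bigr),
\qquad|\bar x_k|\le R,\qquad w_k\bar x_k+b_k\le0,
\end{equation}
where $\bar x_k$ is the mean of $x$ with respect to $(-r_{\theta^k})\phi(z)\,d\mu_k$. We measure the progress of the neuron by
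\[
\tau_k=\sum_{l<k}\eta_l\psi(h_l),\qquad k\le n,
\]
whose increments are at most one. Note that $\psi(tg)\le\max\{1,|t|\}\psi(g)$.

\emph{The output weight.} Its inputs are nonnegative, so Proposition~\ref{prop:adam} gives
\[
|c_k|\le C(1+\tau_k),\qquad c_k\ge\frac{\tau_k}{C\ell}-C.
\]
Hence there is $T_1\le C\ell$ such that $c_k\ge1$ whenever $\tau_k\ge T_1$.

\emph{The bias.} By \eqref{eq:signs} and Proposition~\ref{prop:adam}(i), $|b_k|\le C(1+\tau_k)^2$. Thus $|b_k|\le C\ell^2$ up to and including the first index with $\tau_k\ge T_1$. From that index on, $g_k^b\ge h_k\ge0$. Applying Proposition~\ref{prop:adam} from that index yields
\begin{equation}\label{eq:b-lower}
b_k\ge\frac{\tau_k}{C\ell}-C\ell^2\qquad\text{for all }k\le n.
\end{equation}
Hence there is $T_2$, with $T_1\le T_2\le C\ell^3$, such that $b_k\ge2$ whenever $\tau_k\ge T_2$.

\emph{The inner weight.} Suppose that $w_k>1$, and let $k'\le k$ be the first index such that $w_l>1$ for all $l\in[k',k]$. Steps are bounded, so $w_{k'}\le C$. Consider $l\in[k',k)$. If $\tau_l\ge T_2$, then \eqref{eq:signs} gives
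\[
w_l\,g_l^w\le c_lh_l(2-b_l)\le0,
\]
so the corresponding $\alpha_l$ is nonpositive. If $\tau_l<T_2$, then $|g_l^w|\le C(1+T_2)h_l$. Proposition~\ref{prop:adam}(i) therefore gives $w_k\le C(1+T_2)^2$. The case $w_k<-1$ is symmetric. Thus $|w_k|\le C\ell^6$ for all $k\le n$.

\emph{Closing the induction.} If $h_k>0$, then $b_k\le R|w_k|\le C\ell^6$ by \eqref{eq:signs}, and so $\tau_k\le C\ell^7$ by \eqref{eq:b-lower}. Since $\tau$ increases only at such indices,
\[
\tau_n\le C\ell^7,\qquad|c_n|\le C\ell^7,\qquad|w_n|\le C\ell^6.
\]
For a suitable $C_*$, both $|U_{\theta^n}|$ and all $|V_{\Id}(p_j^n;x)|$ are then at most $C_*\ell^{19}\le f_{\min}/2$. This proves \eqref{eq:adam-induction} at $k=n$, and (i) follows by induction.

(ii) We now have $\tau_\infty<\infty$, and $c_k$, $w_k$ and $h_k$ are bounded. Constants $C'$ may depend on all the data. Proposition~\ref{prop:adam}(i) shows that $c_k$ and $b_k$ converge. Moreover, $\sum_k\eta_kh_k\le C'\tau_\infty$, which gives \eqref{eq:activity}. By Proposition~\ref{prop:collapse}, it remains to show that $w_k$ converges.

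As in \eqref{eq:quadratic}, $|g_k^w|^2\le C'h_k$. Hence
\[
\bigl(\eta_k\psi(g_k^w)\bigr)^2\le C'\eta_k\psi(h_k)\longrightarrow0.
\]
Let $\alpha_k$ be the numbers associated with the coordinate $w$, and put $\widetilde w_n=w_0+\sum_{k<n}\alpha_k$. Then $\alpha_k\to0$ and $w_n-\widetilde w_n\to0$. By \eqref{eq:signs},
\begin{equation}\label{eq:crossings}
\sum_{k:\,|w_k|\ge t}|\alpha_k|<\infty\qquad\text{for every }t>0.
\end{equation}
If $w_k$ did not converge, $\widetilde w_k$ would cross some nondegenerate compact interval in $\R\setminus\{0\}$ infinitely often. For a fixed small $t$, each sufficiently late crossing would contribute at least half the length of that interval to \eqref{eq:crossings}. This is impossible.
\end{proof}

\section{The exact gradient: one neuron suffices}\label{sec:exact}

We turn to Q3. In Theorem~\ref{thm:gd}, suppose that all $c_j^0$ are positive and that some neuron is not affine on $\Omega$. Then $0\le U_{\theta^0}<f$ and $U_{\theta^0}\ne0$ in $L^2$, so $J(\theta^0)<J_0$. Collapse then ends above the initial loss, which no descent method for $J$ can do. For a single neuron, we can also identify the limit of the exact gradient flow.

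Let $d=m=1$, and let $f>0$ be constant. With $t_\pm=\min\{e^{b\pm wR},1\}$, integration gives
\begin{equation}\label{eq:J-explicit}
J(c,w,b)=\frac{f^2}2-\frac{fcw}{2R}\,(t_+-t_-)+\frac{c^2w^3}{8R}\,(t_+^2-t_-^2).
\end{equation}
This function is locally Lipschitz. It is smooth off the planes $b=\pm wR$, on which the interface meets an endpoint. We therefore interpret the exact gradient flow as
\begin{equation}\label{eq:flow}
\dot\theta(t)\in-\partial J(\theta(t))\quad\text{for almost every }t>0,
\end{equation}
where $\partial J$ is the Clarke subdifferential and $\theta$ is locally absolutely continuous.

We use the following result~\cite[Lemma~5.2 and Theorem~5.8]{davis}. If $J$ is locally Lipschitz and definable in an o-minimal structure, every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:energy}
J(\theta(t))+\int_0^t|\dot\theta|^2\,dt'=J(\theta(0)).
\end{equation}
The function \eqref{eq:J-explicit} is definable in the real exponential field, which is o-minimal~\cite{wilkie}. Local solutions of \eqref{eq:flow} exist~\cite{aubin}, and \eqref{eq:energy} makes them global.

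\begin{theorem}[Convergence with the interface term]\label{thm:exact}
Let $d=m=1$, let $f>0$ be constant, and suppose that $J(\theta(0))<J_0$. Along every solution of \eqref{eq:flow}, we have $J(\theta(t))\to0$ and
\[
u_{\theta(t)}\longrightarrow u^*=\tfrac12f\,(R^2-x^2)\qquad\text{in }H^2(-R,R).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, the loss decreases to a limit $J_\infty<J_0$, and $|\theta(t)|\le|\theta(0)|+\sqrt{J_0t}$. Since $|\dot\theta|^2$ is integrable and $(1+t)^{-1}$ is not, there are times $t_n\to\infty$ and vectors $\zeta_n\in\partial J(\theta(t_n))$ with
\begin{equation}\label{eq:cerami}
\bigl(1+|\theta(t_n)|\bigr)\,|\zeta_n|\longrightarrow0.
\end{equation}
All limits below are taken along this sequence, and we omit the index $n$.

The inequality $J<J_0$ forces $\int U\,d\mu>0$. Thus $c>0$ and $w\ne0$ along the trajectory. By reflection, we may assume that $w>0$. The neuron is active on $(-R,y)$, where $y=\min\{-b/w,R\}>-R$. On that interval,
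\[
U=ae^{-s},\qquad s=w(y-x)\in(0,S),\qquad S=w(y+R),
\]
with $a=cw^2e^{wy+b}>0$.

The parameter directions $(c,0,0)$ and $(-2c,w,-wy)$ leave the active interval unchanged. The derivatives of $U$ along them are $U$ and $-sU$. On the plane $b=-wR$, both directions are tangent to the plane, so the two one-sided gradients have the same pairings with them. In all cases,
\[
\zeta\cdot(c,0,0)=\int rU\,d\mu,\qquad
\zeta\cdot(-2c,w,-wy)=-\int rU\,s\,d\mu.
\]
Both expressions tend to zero by \eqref{eq:cerami}. Since $J=J_0-\int fU\,d\mu+\frac12\int U^2\,d\mu$, the first limit implies
\begin{equation}\label{eq:P}
\int fU\,d\mu\to P,\qquad\int U^2\,d\mu\to P,\qquad P:=f^2-2J_\infty>0.
\end{equation}

For $i=1,2$, let $M_i(S)\in(0,1)$ be the mean of $s$ for the probability density proportional to $e^{-is}$ on $(0,S)$. The second limit states that
\[
M_1(S)\int fU\,d\mu-M_2(S)\int U^2\,d\mu\longrightarrow0.
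\]
Hence $M_1(S)-M_2(S)\to0$. This difference is positive on $(0,\infty)$, because the derivative of the mean with respect to the exponent $i$ is minus the variance. It is also continuous and tends to $1/2$ at infinity. Therefore $S\to0$. Now \eqref{eq:P} gives
\[
a\to f,\qquad f^2\,\frac{y+R}{2R}\to P.
\]

Suppose that $J_\infty>0$. Then $0<P<f^2$, so $y$ tends to an interior point of $(-R,R)$, and $w=S/(y+R)\to0$. For large $n$, the loss is smooth at $\theta(t_n)$, and
\[
\partial_bJ=\int rU\,d\mu+\frac{f^2-(a-f)^2}{4Rw}.
\]
The first term is the mean sampled derivative, and it tends to zero. The second is the interface term, and it tends to $+\infty$. This contradicts \eqref{eq:cerami}.

Thus $J_\infty=0$. Since $u_\theta-u^*$ vanishes at $\pm R$, its $H^2$ norm is bounded by a constant times $\sqrt{J(\theta)}$.
\end{proof}

\section{Squared ReLU and oscillatory forcing}\label{sec:requ}

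The ELU results require a large forcing of one sign. For the activation $\sigma(z)=(\max\{z,0\})^2$ of~\cite[Example~2]{eto}, there is a plateau at every width for forcing of unit size. We keep \eqref{eq:trial} with $d=1$. A neuron now contributes $2cw^2\mathbf 1_{\{z>0\}}$ to the average $U_\theta$, and sampled-gradient training in continuous time reads
\begin{equation}\label{eq:requ-flow}
(\dot c_j,\dot w_j,\dot b_j)=(2w_j^2,\ 4c_jw_j,\ 0)\int_{\{z_j>0\}}(-r_\theta)\,d\mu_t.
\end{equation}

\begin{proposition}[A plateau for the squared ReLU]\label{prop:requ}
Let $f(x)=\sin(nx)$ with $n\ge1$, and let $|p_j(0)|\le M$ for all $j$. There is $C=C(M,R)$ such that every locally absolutely continuous solution of \eqref{eq:requ-flow} satisfies
\[
J(\theta(t))\ge(1-Cn^{-1/4})\,J_0
\]
on its interval of existence, for every width and all sampling measures $\mu_t$.
\end{proposition}

\begin{proof}
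We may assume that $n$ is large. Put $\rho=n^{-1/4}$. The quantities $b_j$ and $w_j^2-2c_j^2$ are conserved by \eqref{eq:requ-flow}. A neuron whose interface lies in $\{|x|\ge\rho\}$ therefore has $|w_j|\le M/\rho$ and $|c_j|\le C/\rho$. Its jump is at most $C\rho^{-3}/m$. Hence $U_\theta$ has total variation at most $C\rho^{-3}$ on each of $(-R,-\rho)$ and $(\rho,R)$.

In each of these intervals, choose a longest subinterval consisting of whole periods of $f$, and let $I$ be their union. On each component of $I$, the function $f$ has a primitive that vanishes at the endpoints and is bounded by $2/n$. Integration by parts gives $|\int_IU_\theta f\,dx|\le C\rho^{-3}/n$. Thus
\[
\int_\Omega r_\theta^2\,dx\ge\int_If^2\,dx-2\int_IU_\theta f\,dx
\ge\int_\Omega f^2\,dx-C\bigl(\rho+n^{-1}+\rho^{-3}n^{-1}\bigr).
\]
Since $\int_\Omega f^2\,dx\to R$ as $n\to\infty$, the claim follows.
\end{proof}

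\section{Conclusion}\label{sec:conclusion}

The bias identified in~\cite{eto} can determine the final outcome of training. For shallow ELU networks with normalization $1/m$, bounded initial weights and sufficiently large positive forcing, small-step gradient descent with exhaustive sampling converges to the zero function in one dimension. More neurons, more samples and more iterations do not help. For large enough forcing, Adam has the same limit, and with high probability so does stochastic gradient descent with a boundary penalty in higher dimensions. For constant forcing in one dimension, a single neuron that starts below the loss of the zero function reaches the solution once the interface term is restored. A convergence theorem that allows residual jumps therefore needs further hypotheses, even to guarantee a fixed reduction of the loss.

The proofs use one hidden layer and an affine boundary correction. They do not cover the two hidden layers and the multiplicative boundary factor used in the experiments of~\cite{eto}. They also leave open the limiting loss of ELU networks when the forcing is below the threshold or changes sign.

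\begin{thebibliography}{99}

\bibitem{aubin}
J.-P. Aubin and A.~Cellina.
\newblock \emph{Differential Inclusions}.
\newblock Springer, 1984.

\bibitem{chizat}
L.~Chizat and F.~Bach.
\newblock On the global convergence of gradient descent for over-parameterized models using optimal transport.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{clevert}
D.-A. Clevert, T.~Unterthiner, and S.~Hochreiter.
\newblock Fast and accurate deep network learning by exponential linear units (ELUs).
\newblock In \emph{International Conference on Learning Representations}, 2016.

\bibitem{davis}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
\newblock Stochastic subgradient method converges on tame functions.
\newblock \emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem{du}
S.~S. Du, W.~Hu, and J.~D. Lee.
\newblock Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced.
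\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{eilers}
L.~Eilers, R.-M. Memmesheimer, and S.~Goedeke.
\newblock A generalized neural tangent kernel for surrogate gradient learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2405.15539.

\bibitem{eto}
C.~Esteve-Yag\"ue, R.~Tsai, and S.~Osher.
\newblock When does least-squares residual minimization solve a differential equation?
\newblock arXiv:2609.35716, 2026.

\bibitem{gao}
Y.~Gao, Y.~Gu, and M.~Ng.
\newblock Gradient descent finds the global optima of two-layer physics-informed neural networks.
\newblock In \emph{International Conference on Machine Learning}, 2023.

\bibitem{holzmueller}
D.~Holzm\"uller and I.~Steinwart.
\newblock Training two-layer ReLU networks with gradient descent is inconsistent.
\newblock \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2002.04861.

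\bibitem{jinwu}
B.~Jin and L.~Wu.
\newblock Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation.
\newblock arXiv:2508.21571, 2025.

\bibitem{kingma}
D.~P. Kingma and J.~Ba.
\newblock Adam: a method for stochastic optimization.
\newblock In \emph{International Conference on Learning Representations}, 2015.

\bibitem{lee}
W.~Lee, H.~Yu, and H.~Yang.
\newblock Reparameterization gradient for non-differentiable models.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{lu}
L.~Lu, Y.~Shin, Y.~Su, and G.~E. Karniadakis.
\newblock Dying ReLU and initialization: theory and numerical examples.
\newblock \emph{Commun. Comput. Phys.}, 28:1671--1706, 2020.

\bibitem{marcotte}
S.~Marcotte, R.~Gribonval, and G.~Peyr\'e.
\newblock Abide by the law and follow the flow: conservation laws for gradient flows.
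\newblock In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{raissi}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
\newblock Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\newblock \emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{rowan}
C.~Rowan.
\newblock On the failure of ReLU activation for physics-informed machine learning.
\newblock arXiv:2512.11184, 2025.

\bibitem{threshold}
Threshold kernels: how discrete jumps govern dense low-bit training.
\newblock Preprint, arXiv:2612.38260, 2026.

\bibitem{wilkie}
A.~J. Wilkie.
\newblock Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function.
\newblock \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

\end{thebibliography}

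\end{document}
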